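\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Uniform Consistency of Local Half-Region Depth\\ for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local half-region depth ranks a curve by the probability of the two slabs just above and just below it. The main theorem of \citet{A} asserts that the sample version is strongly consistent, uniformly over equicontinuous sets. That theorem is false as stated: we give a process which meets all of its hypotheses and for which the error is asymptotically at least $1/2$.

Under the hypothesis that the original argument actually uses, we obtain a stronger conclusion, uniform over all curves and all thresholds, in a few lines. The proof needs no compactness, truncation or bracketing. For processes with continuous marginals we also find the necessary and sufficient condition for the original conclusion. The companion theorem on the deepest curve is true, and we prove it without the two conditions imposed there.
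\end{abstract}

\section{Introduction}
\label{SecIntroduction}

A sample of curves has no natural order, and a depth function supplies one by measuring how central each curve is. The half-region depth of \citet{LPR} compares a curve with the trajectories lying entirely above or entirely below it. Its local version, due to \citet{A}, counts only nearby trajectories, so that it can detect several centers. In both cases, uniform consistency is what justifies reading the sample ranks as estimates of the population ranks.

The main result of \citet{A}, Theorem 9, claims uniform consistency over equicontinuous sets when narrow bands have small probability. (Statements and numbers refer to the arXiv version; we have not compared the journal version.) Its proof follows \citet{LPR}. For the global depth, \citet[Section 3.1]{KZ} observed that this argument rests on a false identity. They proved uniform consistency, over sets whose intersections with closed balls are compact, for processes shifted by an independent random constant with a smooth density. Counterexamples and sufficient conditions for the global depth and related depths are due to \citet{GN}, so we claim no priority for the fact that uniform consistency can fail. The full text of that paper was not available to us, and its sufficient conditions may overlap with ours.

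Theorem 9 cannot be proved as printed, because it is false (Proposition \ref{PropCounterexample}). We therefore change one hypothesis, replacing it by the bound that the original proof takes it to imply, and we strengthen the conclusion (Theorem \ref{TeoUniform}). Theorem \ref{TeoExact} then shows exactly when the original conclusion holds for processes with continuous marginals. Theorem \ref{TeoMaximizer} proves the result on the global maximizer, Theorem 10 of \citet{A}, in full.

The arguments of \citet{A} and \citet{KZ} discretize the set of curves at which the depth is evaluated. This calls for a separate treatment of curves of large norm, a finite net, a system of brackets and a bracketing theorem. We discretize the space of the observations instead. One partition serves all curves and all thresholds, and only separability and the strong law of large numbers are needed. The device is classical in the study of uniformity in weak convergence \citep{RR,BT}, and the convergence of the cell frequencies is the argument of \citet{S}. Our treatment of the maximizer follows \citet{W}, and the second sample in the necessity proof is borrowed from \citet{VC}.

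Section \ref{SecDepth} fixes the notation and recalls the original claim. Section \ref{SecConsistency} states the consistency results, Section \ref{SecExamples} gives the counterexample and further examples, and Section \ref{SecConclusions} concludes. The proofs are collected in the Appendix.

\section{Local Functional Depth}
\label{SecDepth}

Let $I$ be a compact interval and let $C(I)$ carry the supremum norm $\|\cdot\|$. Let $Y$ be a process with trajectories in $C(I)$ and law $P$. Let $Y_1,Y_2,\dots$ be independent copies of $Y$, and let $P_n$ be the empirical measure of the first $n$. Inequalities between functions, strict or not, are required at every $t\in I$. For $a,b\in C(I)$ we write
\[
[a,b]=\{x\in C(I): a\le x\le b\}
\]
for the band between them, which may be empty. A threshold is a non negative function $\tau\in C(I)$, and the slabs of a curve $y$ are the bands $[y-\tau,y]$ and $[y,y+\tau]$. Almost sure convergence means convergence outside a null set.

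\begin{definition}[Local Half-Region Depth, \citealt{A}]
The population and sample depths of $y\in C(I)$ are
\begin{align*}
ld(y)&=\min\big(P[y-\tau,y],\,P[y,y+\tau]\big),\\
ld_n(y)&=\min\big(P_n[y-\tau,y],\,P_n[y,y+\tau]\big).
\end{align*}
\end{definition}
The dependence on $\tau$ is left out of the notation. As a constant threshold tends to infinity, these quantities increase to the population and sample half-region depths. We shall also move the boundaries of the slabs.

\begin{definition}[Widened and Open Depths]
For $s\in\mathbb{R}$ and $y\in C(I)$, let
\begin{align*}
ld^{s}(y)&=\min\big(P[y-\tau-s,y+s],\,P[y-s,y+\tau+s]\big),\\
ld^{\circ}(y)&=\min\big(\Pr(y-\tau<Y<y),\,\Pr(y<Y<y+\tau)\big).
\end{align*}
\end{definition}
A positive continuous function on $I$ has a positive minimum. Continuity of measure therefore gives
\begin{equation}
\label{EquLimits}
ld^{\delta}(y)\downarrow ld(y)\quad\text{and}\quad ld^{-\delta}(y)\uparrow ld^{\circ}(y)\qquad\text{as }\delta\downarrow0 .
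\end{equation}

Theorem 9 of \citet{A} claims that
\begin{equation}
\label{EquClaim}
\sup_{y\in E}|ld_n(y)-ld(y)|\stackrel{a.s.}{\longrightarrow}0
\end{equation}
for every equicontinuous $E\subset C(I)$, under two conditions:
\begin{enumerate}
\item[(i)] to each $\varepsilon>0$ corresponds $\nu(\varepsilon)>0$ such that $\Pr(z\le Y\le z')\le\varepsilon$ whenever $z,z'\in C(I)$ and $\|z-z'\|\le\nu(\varepsilon)$;
\item[(ii)] $\tau\in E$ and $\min_t\tau(t)>2\nu(\varepsilon)$.
\end{enumerate}
Condition (i) enters the proof through the identity
\[
\Pr(z\le Y)-\Pr(z'\le Y)=\Pr(z\le Y\le z'),\qquad z\le z',
\]
and its mirror image. This is the step criticized by \citet{KZ}. The left side counts trajectories above $z$ that fall below $z'$ \emph{somewhere}, whereas the right side counts those that stay below $z'$ \emph{everywhere}. The bound which the argument uses is thus the following one, which is stronger than (i).
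\begin{enumerate}
\item[(i$'$)] To each $\varepsilon>0$ corresponds $\nu(\varepsilon)>0$ such that
\[
|\Pr(z\le Y)-\Pr(z'\le Y)|\le\varepsilon\quad\text{and}\quad|\Pr(Y\le z)-\Pr(Y\le z')|\le\varepsilon
\]
whenever $z,z'\in C(I)$ and $\|z-z'\|\le\nu(\varepsilon)$.
\end{enumerate}

\section{Consistency of Local Functional Depth}
\label{SecConsistency}

\subsection{Uniform consistency}

We start with a bound that holds for every process. It says that the sample depth is uniformly accurate up to an arbitrarily small displacement of the slab boundaries.

\begin{proposition}
\label{PropSandwich}
For each $\delta>0$ there are random variables $\Delta_n(\delta)\ge0$, tending to zero almost surely, such that for all $y\in C(I)$ and all thresholds $\tau$,
\[
ld^{-\delta}(y)-\Delta_n(\delta)\le ld_n(y)\le ld^{\delta}(y)+\Delta_n(\delta).
\]
\end{proposition}

Condition (i$'$) makes the effect of this displacement uniformly small. This gives the corrected theorem, in which equicontinuity and condition (ii) are no longer needed.

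\begin{theorem}
\label{TeoUniform}
If $Y$ satisfies {\rm(i$'$)}, then
\[
\sup_{\tau\ge0}\ \sup_{y\in C(I)}|ld_n(y)-ld(y)|\stackrel{a.s.}{\longrightarrow}0 .
\]
\end{theorem}

Since the convergence is uniform in $\tau$, the threshold may be chosen from the data, for example as a quantile of the distances between sample curves. Letting $\tau\to\infty$ gives the same result for the half-region depth.

The next theorem concerns a fixed threshold and identifies the obstruction to (\ref{EquClaim}): trajectories that touch the boundary of a slab without leaving the slab.

\begin{theorem}
\label{TeoExact}
Fix a threshold $\tau$.
\begin{enumerate}
\item[a.] If $E$ is equicontinuous and $ld^{\circ}=ld$ on its closure $\overline{E}$, then {\rm(\ref{EquClaim})} holds.
\item[b.] If each $Y(t)$ has a continuous distribution function and $ld^{\circ}(y)<ld(y)$ for some $y\in C(I)$, then {\rm(\ref{EquClaim})} fails for the equicontinuous set
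\[
E=\{y+g: g\text{ is $1$-Lipschitz}\}\cup\{\tau\}.
\]
\end{enumerate}
Hence, for a process with continuous marginals, {\rm(\ref{EquClaim})} holds for every equicontinuous $E$ if and only if $ld^{\circ}=ld$ on $C(I)$.
\end{theorem}

Every process with continuous marginals satisfies (i), as one sees by looking at a single time point. Within this class, Theorem \ref{TeoExact} therefore determines for which processes the original claim is correct.

\subsection{The deepest curve}

Theorem 10 of \citet{A} is deduced there from (\ref{EquClaim}). It survives the failure of (\ref{EquClaim}), and it needs none of (i), (i$'$) and (ii).

\begin{theorem}
\label{TeoMaximizer}
Fix a threshold $\tau$ and an equicontinuous set $E$. Suppose that $\hat y\in E$ is the unique maximizer of $ld$ over $\overline{E}$, as it is when $\hat y$ is the unique global maximizer. If $\hat y_n\in E$ maximizes $ld_n$ over $E$, then $\|\hat y_n-\hat y\|\to0$ almost surely.
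\end{theorem}

\section{Examples}
\label{SecExamples}

\subsection{A counterexample}

Let $I=[0,1]$, let $U$ be uniform on $I$, and let $S$ be an independent fair sign. Put
\[
Y(t)=S\,(1+|t-U|),\qquad \tau\equiv4,
\]
and let $E$ be the compact set of $1$-Lipschitz functions of norm at most $4$.

\begin{proposition}
\label{PropCounterexample}
These $Y$, $\tau$ and $E$ satisfy {\rm(i)} and {\rm(ii)}, but almost surely
\[
\liminf_{n\to\infty}\ \sup_{y\in E}|ld_n(y)-ld(y)|\ge\frac12 .
\]
\end{proposition}

The marginals of this process are absolutely continuous. The constant curve $1$ has depth $1/2$, while every larger constant has depth $0$ because $Y(U)\le1$. So the example also refutes the continuity assertion in Proposition 7 of \citet{A}.

\subsection{Shifted and Gaussian processes}

Let $Y=X+Z$, where $X$ is any process with continuous trajectories and $Z$ is an independent real variable with a continuous distribution function. As in \citet[Lemma 2]{KZ}, the event $\{z\le Y\}$ equals $\{Z\ge\max_t(z(t)-X(t))\}$, and the maximum is $1$-Lipschitz in $z$. The event $\{Y\le z\}$ is treated symmetrically. Conditioning on $X$ bounds both differences in (i$'$) by $\sup_u\Pr(u\le Z\le u+\nu)$, which tends to zero with $\nu$. Thus Theorem \ref{TeoUniform} applies. For continuous trajectories, this gives Theorem 1 of \citet{KZ} without its compactness and density assumptions.

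A theorem of \citet{Y}, in the form given by \citet[Chapter 1]{AW}, states that a Gaussian process on a compact interval, with continuous trajectories and everywhere positive variance, almost surely has no local extremum at a prescribed level. If $Y$ is such a process, we apply this at level zero to $Y-y$ and $Y-y\pm\tau$ and find $ld^{\circ}(y)=ld(y)$ for every $y$. So (\ref{EquClaim}) holds by Theorem \ref{TeoExact}.

\section{Concluding remarks}
\label{SecConclusions}

Small probability of narrow bands does not make the local half-region depth uniformly consistent. What has to be controlled is the probability of lying near the boundary of a band, however wide the band is. Once that is assumed, a single partition of $C(I)$ gives consistency over all curves and thresholds. A unique deepest curve is estimated consistently within an equicontinuous set even without this control.

\appendix

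\section*{Appendix}

The first two proofs below form the whole argument for the corrected theorem, and the third is the whole counterexample. The remaining ones concern Theorems \ref{TeoExact} and \ref{TeoMaximizer}.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{PropSandwich}]
Since $C(I)$ is separable, it has a countable partition into Borel cells $A_k$ of diameter at most $\delta$. Put
\[
\Delta_n=\Delta_n(\delta)=\sum_k|P_n(A_k)-P(A_k)|=2\sum_k\big(P(A_k)-P_n(A_k)\big)^+ .
\]
Each term of the last sum is at most $P(A_k)$ and tends to zero almost surely by the strong law. Hence $\Delta_n\to0$ almost surely, by dominated convergence.

The union $A$ of the cells that meet a band $[a,b]$ satisfies $[a,b]\subset A\subset[a-\delta,b+\delta]$ and $|P_n(A)-P(A)|\le\Delta_n$. Applying this to $[a,b]$ and to $[a+\delta,b-\delta]$ gives
\[
P[a+\delta,b-\delta]-\Delta_n\le P_n[a,b]\le P[a-\delta,b+\delta]+\Delta_n .
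\]
Now take the minimum over the two slabs of $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoUniform}]
Let $\delta=\nu(\varepsilon)$. A curve in $[a-\delta,b+\delta]\setminus[a,b]$ belongs to $\{x\ge a-\delta\}\setminus\{x\ge a\}$ or to $\{x\le b+\delta\}\setminus\{x\le b\}$. By (i$'$), each of these sets has probability at most $\varepsilon$, for all $a,b\in C(I)$. Hence $ld^{\delta}\le ld+2\varepsilon$ and $ld\le ld^{-\delta}+2\varepsilon$. Proposition \ref{PropSandwich} gives
\[
|ld_n(y)-ld(y)|\le2\varepsilon+\Delta_n(\delta)\qquad\text{for all $y$ and $\tau$}.
\]
Let $n\to\infty$, and then let $\varepsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropCounterexample}]
The variable $Y(0)=S(1+U)$ has a density bounded by $1/2$, so (i) holds with $\nu(\varepsilon)=\min(\varepsilon,1)$. Condition (ii) holds because $\tau\in E$ and $4>2\nu(\varepsilon)$.

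Write $Y_i(t)=S_i(1+|t-U_i|)$ and define
\[
y_n(t)=1+\min_{i\le n}|t-U_i| .
\]
Then $y_n\in E$ and $1\le y_n\le2$. For $i\le n$, we have $y_n\le Y_i\le y_n+4$ if $S_i=1$, and $y_n-4\le Y_i\le y_n$ if $S_i=-1$. The strong law for the signs gives $\liminf_n ld_n(y_n)\ge1/2$ almost surely.

Now hold the sample fixed and let $Y$ be a new trajectory. If $Y\ge y_n$, evaluation at $t=U$ gives $1\ge S\ge1+\min_{i\le n}|U-U_i|$. This forces $U\in\{U_1,\dots,U_n\}$, an event of probability zero. Hence $ld(y_n)=0$ for every $n$.
\end{proof}

Let $\Omega_0$ be the almost sure event on which $\Delta_n(1/m)\to0$ for every positive integer $m$. By the Arzel\`a--Ascoli theorem, every sequence in an equicontinuous set $E$ has a subsequence which either tends to infinity in norm or converges in $\overline{E}$. The next lemma handles both cases.

\begin{lemma}
\label{LemSequences}
Fix $\tau$. On $\Omega_0$, the following hold for any curves $y_n$, with $n$ running through any subsequence of the integers.
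\begin{enumerate}
\item[a.] If $\|y_n\|\to\infty$, then $ld_n(y_n)\to0$ and $ld(y_n)\to0$.
\item[b.] If $y_n\to y$, then all limit points of $ld_n(y_n)$ and of $ld(y_n)$ lie between $ld^{\circ}(y)$ and $ld(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=1/m$. By Proposition \ref{PropSandwich} and monotonicity, both $ld_n(y_n)$ and $ld(y_n)$ lie between $ld^{-\delta}(y_n)-\Delta_n(\delta)$ and $ld^{\delta}(y_n)+\Delta_n(\delta)$. In case a,
\[
ld^{\delta}(y_n)\le\Pr\big(\|Y\|\ge\|y_n\|-\|\tau\|-\delta\big)\to0 .
\]
In case b, once $\|y_n-y\|\le\delta$ we have $ld^{-2\delta}(y)\le ld^{-\delta}(y_n)$ and $ld^{\delta}(y_n)\le ld^{2\delta}(y)$. Let $n\to\infty$, then $m\to\infty$, and use (\ref{EquLimits}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoExact}]
a. Suppose that the supremum in (\ref{EquClaim}) does not tend to zero at some point of $\Omega_0$. Then there are $c>0$ and $y_n\in E$ with $|ld_n(y_n)-ld(y_n)|\ge c$ along a subsequence. Along a further subsequence, $\|y_n\|\to\infty$ or $y_n\to y\in\overline{E}$. In both cases Lemma \ref{LemSequences} shows that $ld_n(y_n)$ and $ld(y_n)$ have the same limit, a contradiction.

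b. Let $[a,b]$ be a slab of $y$ with $\Pr(a<Y<b)=ld^{\circ}(y)$. Take a second, independent sample $Y_1',Y_2',\dots$, with sample depth $ld_n'$. We shall perturb $y$ so as to expel from this slab the curves of the first sample that touch its boundary, without affecting any other curve.

For a curve $x$, let $\rho(x,t)$ be the distance from $x(t)$ to the three values $y(t)-\tau(t)$, $y(t)$, $y(t)+\tau(t)$. It is continuous in $t$. Fix $n$, and let $J$ be the set of $i\le n$ for which $a\le Y_i\le b$ holds but $a<Y_i<b$ does not. For $i\in J$, let $t_i$ be the first time at which $Y_i$ meets $a$ or $b$. This time is a measurable function of $Y_i$, and the marginals have no atoms. Conditioning on $Y_i$ therefore shows that, almost surely, $\rho(x,t_i)>0$ for each $x$ among the other $2n-1$ sample curves. In particular the $t_i$ are distinct.

Choose $h>0$ so small that the intervals $\{t\in I:|t-t_i|\le h\}$, $i\in J$, are disjoint, and that $\rho(x,t)>h$ on the $i$-th interval for each of those other curves $x$. Put
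\[
g(t)=\sum_{i\in J}s_i\,(h-|t-t_i|)^+,\qquad y_n=y+g,
\]
where $s_i=1$ if $Y_i(t_i)=a(t_i)$ and $s_i=-1$ otherwise. Then $g$ is $1$-Lipschitz, so $y_n\in E$.

For $i\in J$, the curve $Y_i$ leaves the slab $[a+g,b+g]$ of $y_n$ at time $t_i$. Each remaining curve $x$ of the two samples has $|g(t)|<\rho(x,t)$ wherever $g(t)\ne0$. It therefore belongs to a slab of $y_n$ exactly when it belongs to the corresponding slab of $y$. Consequently
\[
ld_n(y_n)\le\frac1n\,\#\{i\le n:a<Y_i<b\},\qquad ld_n'(y_n)=ld_n'(y).
\]
By the strong law, almost surely,
\[
\liminf_{n\to\infty}\big(ld_n'(y_n)-ld_n(y_n)\big)\ge ld(y)-ld^{\circ}(y)>0 .
\]
If (\ref{EquClaim}) held, it would hold for both samples, since they have the same law. The difference above would then tend to zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TeoMaximizer}]
If $E=\{\hat y\}$ there is nothing to prove. Otherwise uniqueness gives $ld(\hat y)>0$. Work on $\Omega_0$ intersected with the almost sure event that $ld_n(\hat y)\to ld(\hat y)$, given by the strong law. Since $ld_n(\hat y_n)\ge ld_n(\hat y)$,
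\[
\liminf_{n\to\infty}ld_n(\hat y_n)\ge ld(\hat y)>0 .
\]
By part a of Lemma \ref{LemSequences}, the sequence $\hat y_n$ is bounded, and so it is relatively compact. By part b, each of its limit points $y\in\overline{E}$ satisfies $ld(y)\ge ld(\hat y)$, so $y=\hat y$. Hence $\hat y_n\to\hat y$.
\end{proof}

\end{document}
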